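# On the Resistance to Overfitting of Optimal AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost with small decision trees eventually fits every training label, including the wrong ones, yet its test error usually stays moderate. Breiman asked what happens in this late phase. The usual margin bounds are vacuous there, and consistency theorems stop the algorithm before it begins. We prove that the damage is limited. Fix the dimension $d$ and the number $k>d$ of leaves per tree, and let the data have bounded, almost everywhere continuous class densities and Bayes risk $R^*$. For large samples, Optimal AdaBoost run forever has error at most $CR^*\log^2(1/R^*)$, where $C$ depends only on $d$ and $k$. Up to the constant and the logarithms, this is the Cover–Hart guarantee for the nearest-neighbor rule. A bound $C\sqrt{R^*}$ holds simultaneously at all rounds after an initial transient. For smaller trees, including stumps, we bound the long-run error by the best squared hinge risk in their span. We assume nothing about cycling, ergodicity or ties. The main step is a nearly sharp estimate of the margin that tree ensembles attain on noisy data, as a function of both the sample size and the noise level.

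> *"… what is happening in the second phase?"*
> Leo Breiman, 2002 Wald Lecture

## 1 Introduction

Breiman divided a run of AdaBoost into two phases. In the first, the algorithm imitates its population version and approaches the Bayes risk. In the second, it fits the accidents of the sample and its error may rise. Belanich and Ortiz (2012), who reproduce his slides, observed that the rise levels off. They proved that the generalization error converges under conditions on the dynamics, and left open how good the limit is.

This paper bounds how high the error can climb.

### 1.1 AdaBoost in brief

AdaBoost (Freund and Schapire, 1997) receives examples $(x_1,y_1),\dots,(x_m,y_m)$ with labels $\pm1$ and a class $\mathcal H$ of weak hypotheses. It starts from $F_0=0$. In round $t$ it forms the probability weights $w_t(i)\propto e^{-y_iF_{t-1}(x_i)}$. *Optimal* AdaBoost (Rudin et al., 2004) then picks any $h_t\in\mathcal H$ that maximizes the edge $r_t=\sum_iw_t(i)y_ih_t(x_i)$, and sets
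$$\alpha_t=\frac\nu2\log\frac{1+r_t}{1-r_t},\qquad F_t=F_{t-1}+\alpha_th_t .$$
The classical algorithm has $\nu=1$, and we allow any fixed learning rate $\nu\in(0,1]$. The classifier after $T$ rounds is $H_T=\operatorname{sign}F_T$. We write
$$S_T=\sum_{t\le T}\alpha_t,\qquad L_T=\frac1m\sum_ie^{-y_iF_T(x_i)} .$$

### 1.2 AdaBoost fits the noise and still predicts well

#### 1.2.1 The usual margin bounds say nothing about noisy data

The bounds of Schapire et al. (1998), and their later refinements, need margins well above $m^{-1/2}$. When the Bayes risk is positive, no ensemble of fixed-size trees has minimum margin above $\mathrm{polylog}(m)/m$ (Remark 1).

#### 1.2.2 Consistency theory stops the algorithm early

Bartlett and Traskin (2007) proved consistency for AdaBoost stopped after $m^{1-\varepsilon}$ rounds. Jiang (2000, 2001) showed that boosting forever can be suboptimal, with a one-dimensional example that behaves like the nearest-neighbor rule. That rule has asymptotic error at most $2R^*$ (Cover and Hart, 1967). Experiments suggest that AdaBoost is similarly harmless in higher dimensions (Mease and Wyner, 2008; Wyner et al., 2017).

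#### 1.2.3 Limited overfitting does not require convergence

The weight dynamics are hard to control, and Wang (2026) showed that they need not approach a cycle. We bypass them. Correcting a fraction $\eta$ of the labels takes a certain total weight of trees, and AdaBoost's margin is within a constant factor of the best possible. With that much weight, an ensemble can misbehave on little more than a fraction $\eta$ of the space.

The difficulty is that these two estimates must match exactly in their dependence on $m$. Losing even a factor $\log\log m$ between them would leave no conclusion.

### 1.3 Our contributions

Let the trees have $k>d$ leaves. With probability tending to one as $m\to\infty$, we prove that
$$\sup_{T\ge m^2/\nu}\mathrm{Err}(H_T)\le CR^*\log^2\frac1{R^*}+o(1),\qquad \sup_{T\ge T_m}\mathrm{Err}(H_T)\le C\sqrt{R^*}+o(1).$$
Here $T_m$ is any sequence tending to infinity, and $C$ does not depend on the distribution (Corollary 1). Theorem 3 covers every tree size. To our knowledge, these are the first guarantees of this kind for unstopped AdaBoost with fixed-size trees in more than one dimension.

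The main technical result is Theorem 1. For $k>d\ge2$ and $R^*>0$, it separates the entire noisy sample with margin of order at least
$$\frac{(\log m)^{d-1/2}}{m\,R^*\sqrt{\log(1/R^*)}} .$$

### 1.4 Overview

Section 2 fixes the setting. Section 3 proves the margin estimate, and Section 4 turns it into bounds on the error. Section 5 discusses limitations. Appendix A describes related work and the origin of the tools.

## 2 Technical preliminaries and notation

The examples are independent draws from a distribution $P$ on $[0,1)^d\times\{\pm1\}$, and $\mathrm{Err}(H)=P(H(X)\ne Y)$.

**Condition 1 (Trees of Fixed Size).** $\mathcal H$ consists of all $\pm1$-valued decision trees with at most $k$ leaves and tests of the form $x_j\ge\theta$, where $k\ge2$.

**Condition 2 (Regular Densities).** $P(X\in E,\,Y=y)=\int_Ep_y(x)\,dx$, where $p_{+1}$ and $p_{-1}$ are bounded and continuous almost everywhere.

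Condition 1 is in force throughout. Put $q=\min(d,k-1)$, and let
$$\Lambda(m)=(\log m)^{q-1/2}\quad\text{if }q\ge2,\qquad \Lambda(m)=1\quad\text{if }q=1 .$$
The letters $C$ and $c$, with or without subscripts, denote positive constants that depend only on $d$ and $k$.

**Definition 1.** The *squared hinge risk* of $\mathcal H$ is $R_{\mathcal H}=\inf_{f\in\operatorname{span}\mathcal H}\mathbf E(1-Yf(X))_+^2$.

If $k>d$, the span contains all dyadic step functions. Approximating $2p-1$, where $p(x)=P(Y=1\mid X=x)$, then gives
$$R_{\mathcal H}\le4\,\mathbf E\,p(X)(1-p(X))\le4R^* .\tag{1}$$

A *box* is a product of half-open intervals that restricts at most $q$ coordinates. Every leaf of a tree in $\mathcal H$ is a box. Conversely, the indicator of a box is a signed sum of at most $2^q$ indicators of orthants, each equal to $(1+h)/2$ for some $h\in\mathcal H$.

**Definition 2.** For a function $g$ on a finite set of points, the *box norm* $\|g\|$ is the least value of $\sum_B|a_B|$ such that $g=\sum_Ba_B\mathbf 1_B$ on that set.

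Thus $g$ is a nonnegative combination of trees of total weight at most $2^q\|g\|$. We use three simple properties, the last two on $[0,1)^q$.

- **(N1)** If the points have distinct first coordinates, as ours almost surely do, then $\|g\|\le\sum_x|g(x)|$.
- **(N2)** The function $IW(x)=\int_{z\le x}W(z)\,dz$ satisfies $\|IW\|\le\|W\|_{L^1}$.
- **(N3)** If the cube is partitioned into boxes, then $\|g\|$ is at most the sum of the norms of the restrictions of $g$. Rescaling a part to the unit cube does not change its norm.

For a Poisson process $\Xi$ with finite intensity $\mu$, we use the product formula and Mecke's formula (Last and Penrose, 2017):
$$\mathbf E\prod_{p\in\Xi}\psi(p)=\exp\int(\psi-1)\,d\mu,\qquad \mathbf E\sum_{p\in\Xi}\Psi(p,\Xi)=\int\mathbf E\,\Psi(p,\Xi\cup\{p\})\,\mu(dp).\tag{2}$$

We also need two published results. The first combines the discrepancy bound of Nikolov (2017, Theorem 1), which is trivial for $q=1$, with the rounding theorem of Lovász et al. (1986).

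**Fact 1.** Given $N\le2m$ points $x_i\in\mathbb R^q$ and $w\in[0,1]^N$, there is $w'\in\{0,1\}^N$ such that $|\sum_{x_i\in B}(w_i-w_i')|\le C\Lambda(m)$ for every axis-parallel box $B$.

A class *$c$-shatters* a set if there are levels $l(x)$ such that, for every partition of the set into two parts, some member is at most $l$ on the first part and at least $l+c$ on the second.

**Fact 2** (Rudelson and Vershynin, 2006, inequality (1.4) with $t=1/4$ and $\varepsilon=1/2$). There are absolute constants $c,C$ with the following property. Suppose a class of $[0,1]$-valued functions on $N$ points $c$-shatters no set of more than $v$ points, where $1\le v\le N$. Then it has a $1/4$-net in the supremum norm of size at most $\exp(Cv\log^{3/2}(8N/v))$.

## 3 The margin of tree ensembles on noisy data

We start from a good fixed ensemble and correct it on the sample in a sequence of passes. Each pass adds a kernel estimate of the corrections still needed, and a Riesz product shows that this estimate has small box norm. The pass disturbs the other points a little, but a change of viewpoint turns the disturbances into a new, cheaper problem of the same kind.

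Until Section 3.5 we work on $[0,1)^q$ with $q\ge2$.

**Definition 3.** A *task of size $M$* is a Poisson process $\Pi$ of triples $(x,y,u)\in[0,1)^q\times\{\pm1\}\times\mathbb R$ with intensity $M\,dx\,\pi_x(dy,du)$, where each $\pi_x$ has mass at most one. Its *cost* is
$$\mathrm{cost}(\Pi)=\min\{\|g\|:\ y\,g(x)\ge u\text{ for all }(x,y,u)\in\Pi\}.$$
The task is *$\eta$-light* if $\int e^u\,d\pi_x\le\eta$ for all $x$. Let $\kappa_\eta(M)$ be the supremum of $\mathbf E\,\mathrm{cost}(\Pi)/M$ over $\eta$-light tasks of size $M$.

By (N1), $\mathrm{cost}(\Pi)\le\sum u_+$, so $\kappa_\eta(M)\le\eta$. Our aim is to gain a factor $\Lambda(M)$.

### 3.1 The geometry of dyadic boxes

A dyadic box has *shape* $s\in\mathbb Z_{\ge0}^q$ if its sides have lengths $2^{-s_1},\dots,2^{-s_q}$. Write $|s|=\sum_is_i$. The number of shapes with $|s|=i$ is $Q(i)=\binom{i+q-1}{q-1}$, and $Q(i+i')\le Q(i)Q(i')$.

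Fix $n$, put $Q=Q(n)$, and let $\mathcal B$ be the family of dyadic boxes of volume $2^{-n}$. Every point lies in exactly $Q$ of them.

Let $\chi_B$ be the Haar function of $B$. It is the product, over the sides of $B$, of the function equal to $1$ on the left half, $-1$ on the right half and $0$ elsewhere. For $B\in\mathcal B$, the *tent* $\tau_B=2^nI\chi_B$ takes values in $[0,1]$ and vanishes outside $B$.

Let $N(x,z)$ count the boxes of $\mathcal B$ that contain both $x$ and $z$. Let $s(x,z)$ be the shape of the smallest dyadic box containing both points, which exists for almost every pair, and put $j(x,z)=|s(x,z)|-n$.

**Lemma 1.** *Let $c_0=8^{-q}/2$.*

1. *Let $j=j(x,z)$. If $j<0$, then $N(x,z)=0$. Otherwise $N(x,z)\le Q(j\wedge n)\le(j+1)Q/n$.*
2. *$\int N(x,z)^4e^{j(x,z)/4}\,dz\le CQ2^{-n}$.*
3. *Let $j=j(z,z')$. Then $2^n\int N(x,z)N(x,z')\,dx$ is at most $CQ(j\wedge n)$ if $j\ge0$, and at most $C2^{j/2}$ if $j<0$.*
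4. *Call $x$ regular if $\sum_B\tau_B(x)\ge c_0Q$. The irregular points have volume at most $e^{-cn}$.*

*Proof.* For Part 1, a common box of shape $s$ is determined by $s(x,z)-s$, a nonnegative vector with sum $j$. Also $N\le Q$, and $Q(j)/Q=\prod_{i=1}^{q-1}\frac{j+i}{n+i}$.

For Part 2, the set of $z$ with $j(x,z)=j\ge0$ has volume at most $Q(n+j)2^{-n-j}\le Q\,Q(j)2^{-n-j}$. Sum over $j$ using Part 1.

For Part 3, the quantity equals $2^n\sum_{B\ni z,\,B'\ni z'}|B\cap B'|$. Such boxes, of shapes $s$ and $s'$, meet only if $s\wedge s'\le s(z,z')$. If they meet and $|s\wedge s'|=n-i$, their intersection has volume $2^{-n-i}$. This requires $i\ge-j$. There are at most $Q((j+i)\wedge n)$ choices of $s\wedge s'$, and at most $Q(i)^2$ pairs $(s,s')$ for each. So the quantity is at most
$$\sum_{i\ge\max(0,-j)}2^{-i}Q(i)^2\,Q((j+i)\wedge n),$$
which gives both bounds.

For Part 4, call a shape $s$ central for $x$ if, in every coordinate $i$, the binary digits $s_i+1$ and $s_i+2$ of $x_i$ differ. The corresponding tent is then at least $4^{-q}$ at $x$. For uniform $x$, the fraction of central shapes has mean $2^{-q}$. It depends on $q(n+2)$ independent digits, each of which changes it by at most $2q/n$. Apply McDiarmid's inequality. ∎

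### 3.2 Riesz products make a kernel estimate cheap

Fix $v,\sigma>0$. Given $M$, let $n$ be the least integer with $\sigma^22^nQ(n)\ge Mv$. For large $M$,
$$\frac{\sigma^2Q}{2q}\le Mv2^{-n}\le\sigma^2Q,\qquad \log M\le n\le2\log M .\tag{3}$$
Here and below, the threshold for "large $M$" may depend on the fixed parameters, but not on the process under consideration.

Let $\Xi$ be a Poisson process of pairs $(x,\xi)$ with $|\xi|\le n^{1/10}$ and intensity $\mu=M\,dx\,\varpi_x(d\xi)$. Assume that each $\varpi_x$ is symmetric, has mass at most $2$, and satisfies $\int\xi^2d\varpi_x\le2v$. For $B\in\mathcal B$ put
$$\zeta_B=\sum_{(x,\xi)\in\Xi,\ x\in B}\xi .$$
The vector $\zeta$ has a symmetric law, and $\mathbf E\zeta_B^2\le2\sigma^2Q$.

**Lemma 2.** *For large $M$ there is a function $g_0(x)=G_x((\zeta_B)_{B\ni x})$ whose box norm on the points of $\Xi$ satisfies*
$$\mathbf E\|g_0\|\le\frac{CMv}{\sigma\Lambda(M)} .$$
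*Each $G_x$ is deterministic, smooth and odd, and*
$$\frac{\partial G_x}{\partial\zeta_B}=\frac{(\tau_B(x)+\epsilon_B)\,\omega(\zeta_B)}{Q},\qquad|\epsilon_B|\le\frac{c_0}4,\qquad\Big(1-\frac{\zeta_B^2}{16\sigma^2Q}\Big)_+\le\omega(\zeta_B)\le1 .\tag{4}$$
*The terms $\epsilon_B$ may depend on $x$ and $\zeta$.*

*Proof.* By (3), it suffices to bound $\mathbf E\|g_0\|$ by $C\sigma2^n/\sqrt n$.

**The case $q=2$.** Let $b\le1/2$ be a small constant, and put $\varsigma=4\sigma\sqrt Q$. For $0\le r\le n$, let $V_r=\sum_B\tanh(\zeta_B/\varsigma)\chi_B$, summed over the boxes of shape $(r,n-r)$. Define
$$W^\pm=\prod_r(1\pm bV_r),\qquad W=\frac{W^+-W^-}2,\qquad g_0=\frac{2^n\varsigma}{bQ}\,IW .$$

Suppose that boxes $B_1,\dots,B_p$ with indices $r_1<\dots<r_p$ have a common point. Their first sides strictly decrease and their second sides strictly increase. Hence $\chi_{B_1}\cdots\chi_{B_p}=\pm\chi_{B_1\cap B_p}$, and $|B_1\cap B_p|=2^{-n-(r_p-r_1)}$.

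It follows that the positive functions $W^\pm$ have integral one. By (N2), $\|g_0\|\le4\sigma2^n/(b\sqrt Q)$, where $Q=n+1$.

Let $B_r$ now be the box of index $r$ containing $x$, and put $e_r=\tanh(\zeta_{B_r}/\varsigma)$. The same identity gives
$$g_0(x)=\frac\varsigma Q\Big(\sum_r\tau_{B_r}(x)e_r+\sum_{J}b^{|J|-1}\gamma_J(x)\prod_{r\in J}e_r\Big).$$
Here $J$ runs over index sets of odd size at least three, and the $\gamma_J(x)$ are deterministic with $|\gamma_J(x)|\le2^{-\operatorname{diam}J}$. The derivative of the second sum with respect to $e_r$ has absolute value at most $\sum_{i\ge2}(i+1)\,b(1+b)^i2^{-i}\le Cb$. For small $b$ this proves (4), with $\omega(\zeta_B)=\operatorname{sech}^2(\zeta_B/\varsigma)$.

**The case $q\ge3$.** Let $V=\sum_B\zeta_B\chi_B$ and
$$g_0=\frac{2^n}QIV=\frac1Q\sum_B\zeta_B\tau_B .$$
Then (4) holds with $\epsilon_B=0$ and $\omega=1$. Put $\beta=b\sqrt n/(\sigma Q)$, where $b\le1$ is a small constant. It suffices to prove $\mathbf E\|I(\beta V)\|\le3$. We will use $Q\ge n^2/2$.

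Define
$$\varphi_z(x,\xi)=\beta\xi\sum_{B\ni x}\chi_B(z),\qquad W^\pm(z)=\prod_{p\in\Xi}(1\pm\varphi_z(p)),\qquad W=\frac{W^+-W^-}2 .$$
Then $\beta V(z)=\sum_{p\in\Xi}\varphi_z(p)$ is the linear term of $W(z)$, and $|\varphi_z|\le\beta|\xi|N(x,z)$. Let $U=W-\beta V$. We show that $W$ has bounded mass and that $U$ is negligible.

*The mass of $W$.* By (2) and symmetry,
$$\mathbf E|W^\pm(z)|=\exp\int(|\varphi_z|-1)_+\,d\mu\le\exp\int\varphi_z^4\,d\mu .$$
By Part 2 of Lemma 1 and (3), the last integral is at most $C\beta^4n^{1/5}\sigma^2Q^2\le Cn^{11/5}/(\sigma Q)^2$, which tends to zero. So $\mathbf E\|W\|_{L^1}\le2$ for large $M$.

*The covariance of $U$.* Let $\Gamma=\int\varphi_z\varphi_{z'}\,d\mu$. The formulas (2) give $\mathbf EW(z)W(z')=\sinh\Gamma$, and also
$$\mathbf E\,W(z)\beta V(z')=\mathbf E\,\beta^2V(z)V(z')=\Gamma .$$
Hence $\mathbf EU(z)U(z')=\sinh\Gamma-\Gamma$, whose absolute value is at most $|\Gamma|^3e^{|\Gamma|}$.

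Let $j=j(z,z')$. Parts 1 and 3 of Lemma 1, together with (3), give
$$|\Gamma|\le Cb^2\frac nQ\,Q(j\wedge n)\le Cb^2(j+1)\quad\text{if }j\ge0,\qquad|\Gamma|\le C\frac nQ2^{j/2}\quad\text{if }j<0 .$$
Put $\delta=1/(20q)$, and choose $b$ so small that $e^{Cb^2}\le2^{\delta/2}$. For every integer $j$ we obtain
$$|\mathbf EU(z)U(z')|\le C(n/Q)^3\,2^{\delta j}.\tag{5}$$

Write $U=\sum_sU_s$ for the orthogonal Haar decomposition. The term $U_s$ is obtained by applying, in each coordinate $i$, the dyadic conditional expectation of level $s_i$ minus that of level $s_i-1$, where level $-1$ gives zero. The $L^2$ norm of $U_s$ is at most that of the conditional expectation of $U$ on the boxes of shape $s$.

For two independent uniform points in one such box, $j$ equals $|s|-n$ plus a sum of $q$ independent geometric variables with parameter $1/2$. Averaging (5) therefore gives
$$\mathbf E\|U_s\|_{L^2}^2\le C(n/Q)^3\,2^{\delta(|s|-n)} .\tag{6}$$

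*Coarse scales.* Let $i_0=\lceil4q\log_2n\rceil$ and $U_{\rm low}=\sum_{|s|\le n+i_0}U_s$. Each of these levels has at most $CQ$ shapes. By orthogonality and (6),
$$\mathbf E\|U_{\rm low}\|_{L^2}^2\le CQ(n/Q)^3\,n^{1/5}\longrightarrow0 .$$

*Fine scales.* Let $|s|=n+i$ with $i>i_0$, and let $B(x)$ be the dyadic box of shape $((s_l-1)_+)_l$ containing $x$. In each coordinate with $s_l\ge1$, the function $U_s$ has mean zero on every dyadic interval of level $s_l-1$. Hence $|IU_s(x)|\le\int_{B(x)}|U_s|$.

Let $\mathcal N(z)$ count the points of $\Xi$ in $B(z)$. Then
$$\sum_{(x,\xi)\in\Xi}|IU_s(x)|\le\int\mathcal N\,|U_s| .$$
The variable $\mathcal N(z)$ is Poisson with mean at most $C(\sigma^2/v)Q2^{-i}$, which is below one for large $M$. Its second moment is thus at most twice this bound.

Apply the Cauchy–Schwarz inequality and (6), and sum over the at most $Q\,Q(i)$ shapes of level $n+i$. By (N1),
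$$\mathbf E\|I(U-U_{\rm low})\|\le\frac{C\sigma}{\sqrt v}\,n^{3/2}\sum_{i>i_0}Q(i)2^{-(1-\delta)i/2}\le\frac{C\sigma}{\sqrt v}\,n^{3/2-q}\longrightarrow0 .$$

Finally, $\beta V=W-U_{\rm low}-(U-U_{\rm low})$. Applying (N2) to the first two terms gives $\mathbf E\|I(\beta V)\|\le3$ for large $M$. ∎

### 3.3 One pass meets the demands up to a small disturbance

The next inequality is standard; compare Wu (2000).

**Lemma 3.** *Let $\Xi$ be Poisson with finite intensity $\mu$. Suppose that adding a point $p$ to any configuration changes $\Psi$ by at most $\Delta(p)$, where $\Delta$ is bounded. Then, for $\lambda>0$,*
$$\mathbf E\,e^{\lambda(\Psi-\mathbf E\Psi)}\le\exp\int(e^{\lambda\Delta}-1-\lambda\Delta)\,d\mu .$$

*Proof.* Split $\Xi$ into $K$ independent processes of intensity $\mu/K$ and reveal them in turn. Conditionally on the past, each martingale increment has the form $D-\mathbf ED$, where $|D|$ is at most the sum $Z$ of $\Delta$ over the part being revealed. Hence
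$$\mathbf Ee^{\lambda(D-\mathbf ED)}\le\exp\mathbf E(e^{\lambda D}-1-\lambda D)\le\exp\mathbf E(e^{\lambda Z}-1-\lambda Z).$$
Multiply the $K$ bounds, evaluate the expectation by (2), and let $K\to\infty$. ∎

Fix $v,\sigma,\lambda,A>0$. A *push* for a task is a function $a=a(u)\ge0$ such that
$$\int a^2\,d\pi_x\le v\quad\text{and}\quad\int e^a\,d\pi_x\le A\qquad\text{for all }x .$$

**Lemma 4.** *There is a constant $C_0$ with the following property. For large $M$, every task $\Pi$ of size $M$ with a push $a$ admits a random function $g$ on its points such that*
$$\mathbf E\|g\|\le\frac{C_0Mv}{\sigma\Lambda(M)} .$$
*Moreover, the points $(x,y,u-yg(x))$ have intensity $M\,dx\,\pi'_x$, where $\pi'_x$ has mass at most one and*
$$\int e^{\lambda u}\,d\pi'_x\le e^{C_0\lambda^2\sigma^2}\int e^{\lambda(u-a)}\,d\pi_x .$$

*Proof.* Give each point of $\Pi$ the mark $\xi=ya\,\mathbf 1[a\le n^{1/10}]$. Adjoin an independent copy with the marks negated. The resulting process $\Xi$ satisfies the assumptions of Section 3.2. Let $g_0$ be given by Lemma 2.

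Set $g=(4/c_0)g_0$, except that we add $(1+8/c_0)ya$ at each point of $\Pi$ that is irregular or has $a>n^{1/10}$. By (N1) and Part 4 of Lemma 1, these additions have expected norm at most
$$CMA\big(e^{-cn}+n^{1/10}e^{-n^{1/10}}\big)=o(M/\Lambda(M)).$$
This proves the norm bound.

By Mecke's formula, $\pi'_x$ is computed by inserting a point $(x,y,u)$ into $\Pi$. If its mark is $\xi$, the value $g_0(x)$ becomes $\Psi=G_x(\zeta+\xi\mathbf 1)$.

*The mean.* Since $G_x$ is odd and $\zeta$ is symmetric, $\mathbf EG_x(\zeta)=0$. For $|\xi'|\le n^{1/10}$ and large $M$, we have $\mathbf E(\zeta_B+\xi')^2\le8\sigma^2Q$, and so $\mathbf E\,\omega(\zeta_B+\xi')\ge1/2$.

By (4), the derivative of $\xi'\mapsto\mathbf EG_x(\zeta+\xi'\mathbf 1)$ is therefore at least $c_0/4$ when $x$ is regular. It is at least $-2$ for every $x$. Taking the additions into account, we get $\mathbf E\,yg(x)\ge a$ in all cases.

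*The fluctuation.* Adding $(x',\xi')$ to $\Xi$ changes $\Psi$ by at most $\Delta=2|\xi'|N(x,x')/Q$. Put $\lambda'=4\lambda/c_0$. For large $M$, Part 1 of Lemma 1 gives $\lambda'\Delta\le(j(x,x')+1)/4$ wherever $\Delta\ne0$. Part 2 and (3) then give
$$\int(e^{\lambda'\Delta}-1-\lambda'\Delta)\,d\mu\le\frac{C\lambda^2Mv}{Q^2}\int N(x,x')^2e^{j(x,x')/4}\,dx'\le C\lambda^2\sigma^2 .$$
Lemma 3, applied to $-y\Psi$, yields $\mathbf Ee^{\lambda(u-yg(x))}\le e^{C\lambda^2\sigma^2}e^{\lambda(u-a)}$. Integrate against $\pi_x$. ∎

### 3.4 The leftover demands form a new task

The demands left by a pass depend on one another, so Lemma 4 cannot simply be applied again. We restore independence by running the pass inside thin slabs and then reading the result along transverse strips.

**Lemma 5.** *Let $\eta\le1$. In the setting of Lemma 4, suppose that $e^{C_0\lambda^2\sigma^2}\int e^{\lambda(u-a)}d\pi_x\le\eta$ for all $x$. Then, for large $M$ and $M'=M/\lceil M^{7/8}\rceil$,*
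$$\frac{\mathbf E\,\mathrm{cost}(\Pi)}M\le\frac{Cv}{\sigma\Lambda(M)}+\frac{\kappa_\eta(M')}\lambda .$$

*Proof.* Cut the cube along the second coordinate into $K=\lceil\sqrt M\rceil$ equal slabs. After rescaling, each carries a task of size $M/K$. Apply Lemma 4 independently in each slab. By (N3), the resulting function satisfies $\mathbf E\|g\|\le CMv/(\sigma\Lambda(M))$.

Let $\Pi'$ consist of the points $(x,y,\lambda(u-yg(x)))$. Then
$$\mathrm{cost}(\Pi)\le\|g\|+\mathrm{cost}(\Pi')/\lambda .$$
The process $\Pi'$ has the intensity of an $\eta$-light task, and its restrictions to different slabs are independent.

Now cut the cube along the first coordinate into $\lceil M^{7/8}\rceil$ equal strips, and fix one strip. It meets the slabs in $K$ independent pieces. The number of points in a piece is Poisson with mean at most $p=M^{-3/8}$.

Compare a piece with the Poisson process of the same intensity. They are empty with the same probability, and each has two or more points with probability at most $p^2$. On one-point configurations, each law differs from the common intensity by a positive measure of mass at most $p^2$. Their total variation distance is thus at most $2p^2$.

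Consequently, the rescaled strip can be coupled to equal an $\eta$-light task of size $M'$, except on an event $E$ of probability at most $2Kp^2\le CM^{-1/4}$.

On $E$ we use (N1). Let $Z$ be the number of points in the strip. Two applications of the Cauchy–Schwarz inequality, together with $u_+^2\le2e^u$, give
$$\mathbf E\Big[\mathbf 1_E\sum u_+\Big]\le\big(\mathbf P(E)\,\mathbf EZ^2\big)^{1/4}\Big(\mathbf E\sum u_+^2\Big)^{1/2}\le CM'M^{-1/16}.$$
Summing over the strips by (N3), we get $\mathbf E\,\mathrm{cost}(\Pi')/M\le\kappa_\eta(M')+CM^{-1/16}$. For large $M$, the last term is absorbed by the first term of the claimed bound. ∎

**Proposition 1 (Light Tasks Are Cheap).** *For every $\eta\in(0,1]$,*
$$\limsup_{M\to\infty}\Lambda(M)\kappa_\eta(M)\le C\eta .$$

*Proof.* Take $\lambda=2\cdot16^q$, $\sigma=1/\lambda$ and $a=(u+C_0)_+$. For an $\eta$-light task, this is a push with $v=2e^{C_0}\eta$ and $A=1+e^{C_0}$. Also
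$$e^{\lambda(u-a)}=e^{\lambda\min(u,-C_0)}\le e^{-C_0}e^u,$$
so Lemma 5 applies.

For large $M$ we have $\Lambda(M)\le16^q\Lambda(M')$. The function $\psi=\Lambda\kappa_\eta$ therefore satisfies
$$\psi(M)\le C\eta+\tfrac12\psi(M') .$$
Since $\kappa_\eta\le\eta$, it is bounded on bounded ranges, and iterating shows that it is bounded as $M\to\infty$. Taking upper limits on both sides gives $\limsup\psi\le2C\eta$. ∎

### 3.5 A margin that scales with the noise

**Theorem 1 (Noisy Samples Have a Large Margin).** *Suppose Conditions 1 (Trees of Fixed Size) and 2 (Regular Densities) hold. There is a constant $C_1\ge1$ such that, for every $\eta\in(R_{\mathcal H},1/3]$, with probability tending to one some $f\in\operatorname{conv}\mathcal H$ satisfies*
$$\min_iy_if(x_i)\ge\gamma:=\frac{\Lambda(m)}{C_1\,m\,\eta\sqrt{\log(1/\eta)}} .$$

*Proof.* Put $\ell=\log(1/\eta)\ge1$. Fix $f_0\in\operatorname{span}\mathcal H$ with $\mathbf E(1-Yf_0(X))_+^2<\eta$. To an example $(x,y)$ assign
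$$u=2\ell(1-2yf_0(x)),\qquad a=(u+2\ell)_+=4\ell(1-yf_0(x))_+ .$$
If $yg(x)\ge u$ on the sample, then $y(4\ell f_0+g)(x)\ge2\ell$ there. The weight of $4\ell f_0$ does not grow with $m$. It therefore suffices to find such a $g$ with
$$\|g\|\le C\eta\ell^{3/2}m/\Lambda(m),\tag{7}$$
and then normalize.

If $q=1$, this follows from (N1), the inequality $u_+\le2\ell(1-yf_0)_+^2$, and the law of large numbers.

Let $q\ge2$. With probability tending to one, the sample can be embedded in a Poisson process of intensity $2mP$, so we work with that process. The function
$$\sum_yp_y(x)\Big(1+\eta^{-1}(1-yf_0(x))_+^2\Big)$$
is Riemann integrable, with integral less than $2$. It is therefore dominated by a positive dyadic step function with integral at most $2$. Integrate out the last $d-q$ coordinates of this step function, and call the result $\rho$. We let $g$ depend on the first $q$ coordinates only.

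Partition $[0,1)^q$ into equal dyadic cubes $D$ with volume of order $m^{-1/2}$. For large $m$, the function $\rho$ has a constant value $\rho_D$ on each. The points over $D$ form a task of size $M_D=2m\rho_D|D|$. These sizes are of order $\sqrt m$ and sum to at most $4m$.

In each of these tasks, $a$ is a push with $v=16\ell^2\eta$ and with some finite $A$, because $f_0$ is bounded. Take $\lambda=1$ and $\sigma^2=\ell/C_0$. Since $u-a\le-2\ell$,
$$e^{C_0\sigma^2}\int e^{u-a}\,d\pi_x\le e^{-\ell}=\eta .$$
Lemma 5 and Proposition 1 bound the expected cost of the task over $D$ by $C\eta\ell^{3/2}M_D/\Lambda(m)$.

The $O(\sqrt m)$ costs are independent, and by (N1) each has second moment $O(m)$. Their sum has variance $O(m^{3/2})=o(m^2/\Lambda(m)^2)$. Chebyshev's inequality and (N3) give (7) with probability tending to one. ∎

## 4 The generalization error of the Optimal-AdaBoost classifier

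### 4.1 A margin bound on the matching scale

**Lemma 6.** *Let $x_1,\dots,x_N$ be points, with $N\le2m$. Suppose that for every $\epsilon\in\{\pm1\}^N$ there are $f,f'\in\operatorname{conv}\mathcal H$ with $\epsilon_i(f-f')(x_i)\ge\theta$ for all $i$. Then $N\le C\Lambda(m)/\theta$.*

*Proof.* There are $J=\binom dq$ sets of $q$ coordinates. For each of them, round $w\in[0,1]^N$ as in Fact 1. The resulting $J$-tuple of vertices takes at most $2^{JN}$ values, so some value is shared by a set of vectors $w$ of volume at least $2^{-JN}$.

An $\ell_1$ ball of radius $cN$ has volume at most $(2ec)^N$. For $c=2^{-J}/6$, the set therefore contains two vectors whose difference $w$ has $\|w\|_1\ge cN$. The sum of $w$ over any box has absolute value at most $C\Lambda(m)$.

A tree is a signed sum of at most $k$ boxes, so $|\sum_iw_if(x_i)|\le C\Lambda(m)$ for all $f\in\operatorname{conv}\mathcal H$. Taking $\epsilon=\operatorname{sign}w$ gives $\theta cN\le2C\Lambda(m)$. ∎

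Write $P_m$ for the empirical distribution of the sample.

**Theorem 2 (Margins of Order $\Lambda(m)/m$ Generalize).** *Suppose Condition 1 (Trees of Fixed Size) holds. Fix $\phi\in(0,1/3]$ and let $\theta=\Lambda(m)/(\phi m)$. With probability tending to one, every $f\in\operatorname{conv}\mathcal H$ satisfies*
$$P(Yf(X)\le0)\le8P_m(yf(x)\le\theta)+C\phi\log^{3/2}(1/\phi).$$

*Proof.* We may assume that $\phi$ is small, since otherwise the bound is trivial. Call the last term $\varepsilon$, and draw a second sample of size $m$.

Suppose some $f$ violates the inequality. For large $m$, with conditional probability at least $1/2$, at least $mP(Yf\le0)/2$ points of the second sample have $yf\le0$.

On the $2m$ points, consider the functions $yf(x)/\theta$ clipped to $[0,1]$. Clipping is monotone and $1$-Lipschitz. So any set that they $c$-shatter satisfies the hypothesis of Lemma 6 with $c\theta$ in place of $\theta$, and has at most $C\phi m$ points. By Fact 2, they have a $1/4$-net of size at most $\exp(C\phi m\log^{3/2}(1/\phi))$.

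Let $E$ be the set of points at which the net element closest to the violating function is below $1/2$. It contains every point with $yf\le0$, and only points with $yf\le\theta$. Its counts $N_1$ and $N_2$ in the two samples thus satisfy $N_2\ge4N_1+\varepsilon m/2$. Hence
$$N_2-N_1\ge|E|/2+\varepsilon m/4 .$$

Now swap the $i$th points of the two samples at random, independently for each $i$. For a fixed set $E$, Hoeffding's inequality bounds the probability of the last display by $e^{-\varepsilon m/4}$. If the constant in $\varepsilon$ is large enough, the union bound over the net tends to zero. ∎

**Remark 1.** If $R^*>0$, choose $\phi$ so that the last term in Theorem 2 is below $R^*$. This shows that the maximum margin is at most $C\Lambda(m)\log^{3/2}(1/R^*)/(mR^*)$, with probability tending to one. For $k>d$, Theorem 1 is therefore sharp in $m$, and sharp in $R^*$ up to logarithms.

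### 4.2 Putting everything together: Optimal AdaBoost never overfits by much

If one tree classifies the whole sample correctly, then $r_1=1$. In that case we let the algorithm output this tree and put $L_T=0$. Its margin is $1$, so Theorem 2 covers it directly, and we set this case aside.

The next lemma is the classical loss estimate (Schapire et al., 1998; Rätsch and Warmuth, 2005).

**Lemma 7.** *The sequence $L_T$ is nonincreasing, and $L_T\le\exp(-\frac12\sum_{t\le T}\alpha_tr_t)$. If some $f\in\operatorname{conv}\mathcal H$ has minimum margin at least $\gamma>0$, then*
$$L_T\le e^{-\gamma S_T/2}\qquad\text{and}\qquad S_T\ge\nu\gamma T .$$

*Proof.* We have $L_t/L_{t-1}=\cosh\alpha_t-r_t\sinh\alpha_t$, and the logarithm of this expression is convex in $\alpha_t$. Hence
$$\log\frac{L_t}{L_{t-1}}\le\frac\nu2\log(1-r_t^2)\le-\frac\nu2\,r_t\operatorname{artanh}r_t=-\frac{\alpha_tr_t}2,$$
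where the second inequality follows by comparing power series. Averaging the edges of the trees in $f$ gives $r_t\ge\gamma$, and $\alpha_t\ge\nu r_t$. ∎

**Theorem 3 (The Overfitting of Optimal AdaBoost Is Limited).** *Suppose Conditions 1 (Trees of Fixed Size) and 2 (Regular Densities) hold, and let $\eta\in(R_{\mathcal H},1/3]$. With probability tending to one as $m\to\infty$, the following hold under every tie-breaking rule.*

1. *For all $T\ge m^2/(\nu\Lambda(m)^2)$,*
$$\mathrm{Err}(H_T)\le C\eta\log^2(1/\eta).$$
2. *For all $T\ge1$,*
$$\mathrm{Err}(H_T)\le8e\,L_T+C\eta\log^3(1/\eta).$$

*Proof.* Let $\ell=\log(1/\eta)$, and let $\gamma$ be as in Theorem 1. We may assume that $12C_1\eta\ell^{3/2}\le1$, since otherwise both bounds are trivial.

We work on the event that Theorem 1 holds and that Theorem 2 holds for the two values
$$\phi_1=4C_1\eta\ell^{1/2},\qquad\phi_2=4C_1\eta\ell^{3/2}.$$
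These correspond to $\theta_1=\gamma/4$ and $\theta_2=\gamma/(4\ell)$. Let $f=F_T/S_T\in\operatorname{conv}\mathcal H$, and note that $\mathrm{Err}(H_T)\le P(Yf\le0)$.

Suppose first that $\gamma S_T\ge4\ell$. Markov's inequality and Lemma 7 give
$$P_m(yf\le\theta_1)\le e^{\gamma S_T/4}L_T\le e^{-\gamma S_T/4}\le\eta .$$
So $\mathrm{Err}(H_T)\le8\eta+C\phi_1\ell^{3/2}\le C\eta\ell^2$.

Suppose instead that $\gamma S_T<4\ell$. Then $\theta_2S_T<1$, so $P_m(yf\le\theta_2)\le eL_T$. Hence $\mathrm{Err}(H_T)\le8eL_T+C\eta\ell^3$.

The two cases prove Part 2. For $T$ as in Part 1, Lemma 7 gives
$$\gamma S_T\ge\nu\gamma^2T\ge\frac1{C_1^2\eta^2\ell}\ge4\ell,$$
so the first case applies. ∎

**Corollary 1 (A Cover–Hart Theorem for AdaBoost).** *Suppose Conditions 1 (Trees of Fixed Size) and 2 (Regular Densities) hold with $k>d$. Let $\varepsilon>0$ and $T_m\to\infty$. With probability tending to one,*
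$$\sup_{T\ge m^2/\nu}\mathrm{Err}(H_T)\le CR^*\log^2\frac1{R^*}+\varepsilon,\qquad\sup_{T\ge T_m}\mathrm{Err}(H_T)\le C\sqrt{R^*}+\varepsilon .$$
*When $R^*=0$, both right-hand sides are read as $\varepsilon$.*

*Proof.* Both bounds are trivial if $R^*\ge1/12$. Otherwise, by (1), Theorem 3 applies with $\eta$ slightly above $4R^*$. Part 1 gives the first bound. Since $\eta\log^3(1/\eta)\le C\sqrt\eta$ and $L_T$ is nonincreasing, Part 2 gives the second once we show that
$$L_{T_m}\le2\sqrt{R^*}+2\varepsilon$$
with probability tending to one, for every $\varepsilon\in(0,1)$.

The infimum of $\mathbf Ee^{-Yf(X)}$ over dyadic step functions is $2\mathbf E\sqrt{p(1-p)}\le2\sqrt{R^*}$. So there is a fixed $f_1\in\operatorname{span}\mathcal H$ whose empirical exponential loss is at most $2\sqrt{R^*}+\varepsilon$ with probability tending to one. Let $K\ge1$ bound its total weight.

Suppose that $L_T>2\sqrt{R^*}+2\varepsilon$. For each $t<T$, convexity of the loss between $F_t$ and $f_1$ gives $\varepsilon\le r_{t+1}(K+S_t)$. By Lemma 7,
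$$\log\frac{K+S_T}K\le\sum_{t<T}\frac{\alpha_{t+1}}{K+S_t}\le\frac1\varepsilon\sum_{t\le T}\alpha_tr_t\le\frac2\varepsilon\log\frac1\varepsilon .$$
Thus $K+S_T\le K'$ for a number $K'$ that does not depend on $m$. Every step then has $\alpha_t\ge\nu\varepsilon/K'$, so $T\le K'^2/(\nu\varepsilon)$. For large $m$ this rules out $T=T_m$. ∎

**Remark 2.** Theorem 3 uses the optimality of the weak learner only through $r_t\ge\gamma$. It therefore also holds for Non-optimal AdaBoost in the sense of Rudin et al. (2004), in which each edge need only reach the maximum margin. Theorems 1 and 2 give a bound of the same form for any voting classifier that attains a fixed fraction of the maximum margin.

## 5 Closing remarks

### 5.1 Discussion

Margins do explain why AdaBoost withstands noise, provided they are measured on the scale $\Lambda(m)/m$ that is natural for trees.

An argument that uses only a constant-factor approximation of the maximum margin cannot remove all the logarithms. Take $d=1$, uniform inputs, and independent labels equal to $-1$ with a small probability $\eta$. The labels change about $2\eta m$ times along the line, so the maximum margin is of order $1/(\eta m)$. About $\eta m$ gaps between sample points are longer than $\log(1/\eta)/m$. An interpolating step function that predicts $-1$ on the middle halves of these gaps still has $O(\eta m)$ jumps. It attains a constant fraction of the maximum margin, and its error is of order at least $\eta\log(1/\eta)$.

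Our results are asymptotic in $m$, and the constants grow quickly with $d$ and $k$. They determine how the long-run error scales with the noise, up to logarithms, but give no useful numerical bound for a particular dataset. They cover greedily grown trees only when those trees meet the edge requirement of Remark 2.

### 5.2 Future work

It remains open whether AdaBoost itself satisfies a bound $CR^*$, and whether the constant can be made independent of the dimension. We also do not know whether the bound $\sqrt{R^*}$ at intermediate rounds reflects the algorithm or only our use of the exponential loss. Finally, it would be natural to drop the continuity requirement from Condition 2 (Regular Densities).

### 5.3 Summary of contributions

For trees with more leaves than dimensions, we determined the maximum margin on noisy data, up to constants in the sample size and up to logarithms in the noise level. We deduced that Optimal AdaBoost, run forever, has error nearly proportional to the Bayes risk. Its error is also controlled at every round after an initial transient, whether or not its dynamics converge.

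## References

- Alon, N., Gonen, A., Hazan, E., Moran, S. (2023). Boosting simple learners. *TheoretiCS* 2.
- Bartlett, P. L., Traskin, M. (2007). AdaBoost is consistent. *JMLR* 8.
- Belanich, J., Ortiz, L. E. (2012, revised 2023). On the convergence properties of Optimal AdaBoost. arXiv:1212.1108.
- Bilyk, D., Neumayer, S., Ullrich, T. (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.
- Cover, T., Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- Freund, Y., Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55.
- Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2.
- Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.
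- Jiang, W. (2000). Does boosting overfit: views from an exact solution. Technical report, Northwestern University.
- Jiang, W. (2001). Is regularization unnecessary for boosting? *AISTATS*.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lei, Y. (2026). Tusnády's problem and online two-sample thinning. arXiv:2611.08455.
- Liang, T., Sur, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* 50.
- Lovász, L., Spencer, J., Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Mallinar, N., et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.
- Manoj, N. S., Srebro, N. (2023). Shortest program interpolation learning. *COLT*.
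- Mease, D., Wyner, A. (2008). Evidence contrary to the statistical view of boosting. *JMLR* 9.
- Mukherjee, I., Rudin, C., Schapire, R. E. (2013). The rate of convergence of AdaBoost. *JMLR* 14.
- Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63.
- Rätsch, G., Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *JMLR* 6.
- Rudelson, M., Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.
- Rudin, C., Daubechies, I., Schapire, R. E. (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR* 5.
- Schapire, R. E., Freund, Y., Bartlett, P., Lee, W. S. (1998). Boosting the margin. *Ann. Statist.* 26.
- Su, Y., Li, J., Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.
- Temlyakov, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* 11.
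- Wang, E. Y. (2026). Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055.
- Wei, Z. (2026). Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.
- Wengiel, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
- Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118.
- Wyner, A. J., Olson, M., Bleich, J., Mease, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR* 18.

## Appendix A. This work in context

### A.1 Related work on boosting and interpolation

Jiang's one-dimensional analysis is the closest precedent for Corollary 1. Wyner et al. (2017) argued from experiments that AdaBoost confines the effect of noisy labels to small regions.

Høgsgaard (2026) gives a tight generalization bound for AdaBoost under a weak-learning assumption. Bounds that depend only on the edge and the VC dimension are vacuous at the margins considered here. Liang and Sur (2022) and Su et al. (2026) study boosting over fixed random features in high dimension, and the latter list the extension to adaptive trees as open.

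Mallinar et al. (2022) call overfitting *tempered* when the limiting error is controlled by the noise level. The general plan of bounding the complexity needed to interpolate, and then applying uniform convergence, appears for shortest programs in Manoj and Srebro (2023). The convexity argument in the proof of Corollary 1 follows the approach of Mukherjee et al. (2013).

### A.2 Related work on discrepancy

Alon et al. (2023) connected the margins attainable by boosting to the discrepancy of the base class, and Lemma 6 uses that idea.

Nikolov's exponent $q-1/2$ was recently shown to be optimal by Wei (2026) in the plane, and by Wengiel (2026) and Lei (2026) in higher dimensions. Bilyk et al. (2026) settled the related small ball problem for the Brownian sheet. We claim no priority for this exponent, and our proofs do not use those results. The discrepancy lower bounds concern $\pm1$ colorings. By minimax duality, Theorem 1 concerns all real weightings of a labeled sample, and what matters for our application is its nearly linear dependence on the noise level.

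The planar Riesz product in Lemma 2 goes back to Halász (1981) and Temlyakov (1995). The second-moment computation for $q\ge3$ is a Poisson version of the one used for Kahane's (1985) multiplicative chaos.
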